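\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\eop{\hfill$\Box$}

\begin{document}

\title{\Large\textbf{Identifying and Testing a Directed Acyclic Graph under\\ Hidden Confounding via Serially Dependent Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
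We study a nonlinear directed acyclic graph (DAG) that is observed over time while some of its variables are hidden. We prove that the time dependence can remove the confounding. Suppose each observed node has an additive Gaussian error of autoregressive type, the mechanisms are bounded, and the hidden process is reflection positive, as is every function of a stationary reversible Markov chain. Then the law of the observed series determines every interventional distribution, and hence every direct effect and its direction. The confounder may have any dimension, may interact with the observed causes, and may share the autocorrelation of the errors. No instrument, proxy, completeness, faithfulness, smoothness or known ordering is required. When the hidden transition operator is injective, counterfactual distributions are identified too. For a single treatment, we replace boundedness by a sharp condition. Finally, we construct an edge test that controls the familywise error in finite samples and is uniformly consistent over measurable mechanisms.
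\end{abstract}

\noindent{\bf Key Words:} Additive noise model; Directed acyclic graph; Hidden confounding; Hypothesis testing; Reflection positivity.

\section{Introduction}

Scientists use a directed acyclic graph (DAG) to describe how the parts of a system, such as genes or brain regions, act on one another. The data are often time courses from several subjects. For such data, Shi, Zhou and Li (2021) developed a test of a directed edge in a nonlinear additive noise model. Their test assumes that every common cause is recorded, that the DAG is identifiable, and that its ordering is estimated consistently. The first assumption is the hardest to defend. Their own application retains 127 of 264 brain regions, and an omitted region that drives two retained ones can produce a significant edge where no influence exists. The scientific question is whether changing one variable would change another, whatever else has gone unrecorded.

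One line of work on DAG inference uses independent observations. Wang, Kolar and Drton (2023) account for an uncertain ordering, but assume that there is no hidden confounder. Chen et al.\ (2024) allow confounders in a linear model, at the price of instrumental variables. Janzing et al.\ (2009) and Li, Shen and Pan (2024) treat nonlinear models with, respectively, a single confounder in a small-noise regime and additive Gaussian confounding. Some restriction of this kind is unavoidable with independent data; see Proposition \ref{prop:nec}.

A second line of work uses time to adjust for confounding. In linear models, effects can be identified through instrumental time series (Thams et al., 2022), a suitable lag structure (Hochsprung, Runge and Gerhardus, 2025), or a confounder with a sparse spectrum (Schur and Peters, 2024). In nonlinear models, auxiliary or lagged measurements can act as proxies, provided one assumes completeness, injectivity or the existence of a bridge function (Hu and Shum, 2012; Miao, Geng and Tchetgen Tchetgen, 2018; Cui et al., 2026). These assumptions ask, roughly, that the observations be rich enough to resolve the confounder. Nonlinear source separation similarly assumes an invertible map from the sources to the data (Hyv\"arinen and Morioka, 2017).

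We show that the confounder need not be resolved. It is enough to recover the joint law of the observed nodes and their own errors, because each error is an instrument for its node. Our main result, Theorem \ref{thm:main}, shows that serial dependence determines this joint law. It has no exceptional set of mechanisms or parameters, and it covers the simulation model of Shi et al.\ (2021) with any subset of nodes hidden. To our knowledge, it is the first result to identify nonparametric causal effects under a time-varying, nonadditive confounder of unrestricted dimension without auxiliary variables or a completeness assumption.

We complement this theorem in three ways. First, we show by example that neither the serial dependence of the errors nor the reflection positivity of the confounder can be dropped. Second, for a single treatment with an AR(1) error, we determine exactly which laws of its structural input guarantee identification. They are the laws with no Gaussian convolution factor. Third, we give $p$-values for all edges that are simultaneously valid in finite samples. They require no smoothness and no estimated ordering, and the test is uniformly consistent. This contrasts with the hardness of conditional independence testing for independent data (Shah and Peters, 2020).

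This generality has a cost. We assume more about the temporal structure than Shi et al.\ (2021) do. Our test is defined by an infinite-dimensional minimization, for which we give no efficient algorithm. We also prove that no valid test detects edges at a polynomial rate over our whole model class.

The proofs borrow tools from mathematical physics. We use the Hilbert space construction of Osterwalder and Schrader (1973), the positive-energy arguments of Borchers (1966), and the spectral localization of Arveson (1974). The step that we believe to be new is Lemma \ref{lem:key}, which separates a Gaussian process from a bounded perturbation at the level of operators. We prove what we need from these sources.

Section \ref{sec:form} sets up the problem, and Section \ref{sec:id} states the identification results. Section \ref{sec:test} describes the test, and Section \ref{sec:theory} gives its size and power. All proofs are in the Appendix.

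\section{Problem Formulation}\label{sec:form}

We introduce the model, then the hypotheses, and then the assumptions on time dependence.

\subsection{DAG model}

Let $X_t=(X_{t,1},\ldots,X_{t,d})^\top$ be the observed variables at time $t\in\mathbb{Z}$, and let $\PA_j$ be the set of observed parents of node $j$. We consider the model
\begin{equation}\label{eq:model}
X_{t,j}=f_j(X_{t,\PA_j},U_t,\xi_t)+\varepsilon_{t,j},\qquad j=1,\ldots,d.
\end{equation}
Both $U_t$ and $\xi_t$ are hidden and take values in arbitrary standard Borel spaces. The former may persist over time, whereas the latter is drawn afresh at each time. The errors $\varepsilon_{t,1},\ldots,\varepsilon_{t,d}$ are independent centered normal variables with unknown positive variances, and are independent of $(U_t,\xi_t)$. The functions $f_j$ are measurable. For $x\in\R^d$, we write $f(x,u,w)$ for the vector with entries $f_j(x_{\PA_j},u,w)$. We impose two conditions.
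\begin{enumerate}[({A}1)]
\item The graph defined by $\PA_1,\ldots,\PA_d$ has no directed cycle.
\item $|f_j(x,u,w)|\le B(w)$ for all $j,x,u,w$, where $\E B(\xi_0)<\infty$.
\end{enumerate}

\begin{example}[unrecorded nodes]\label{ex:hidden}
Take an additive noise DAG with bounded mechanisms, and hide any subset of its nodes. Substituting the hidden equations into the others gives \eqref{eq:model}, with $U_t$ the vector of errors of the hidden nodes. The simulation model of Shi et al.\ (2021), which has trigonometric mechanisms and Gaussian AR(1) errors with a common coefficient, is of this type.
\end{example}

\begin{example}[non-Gaussian noise]
Condition (A2) allows $f_j$ to be a bounded function plus $\xi_{t,j}$, where $\xi_t$ is any integrable random vector. The total noise $\xi_{t,j}+\varepsilon_{t,j}$ may then be skewed, heavy tailed and correlated across nodes.
\end{example}

\subsection{Hypotheses and equivalent characterization}

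Let $Q_x$ be the law of $f(x,U_0,\xi_0)$, and let $Q_{x,j}$ be its $j$th marginal. If we intervene to set all observed nodes other than $j$ to their values in $x$, then node $j$ has the law $Q_{x,j}$ convolved with that of $\varepsilon_{0,j}$. For $k\ne j$, the hypothesis of no direct effect of $k$ on $j$ is therefore
\[
H_0(j,k):\quad Q_{x,j}\text{ does not depend on }x_k,\text{ up to a Lebesgue null set of }x.
\]
It holds whenever $k\notin\PA_j$. Without hidden variables, it says that $f_j$ does not depend on $x_k$, which is the hypothesis of Shi et al.\ (2021).

The next proposition expresses these quantities through the joint law of $(X_0,\varepsilon_0)$. It is a version of the control variable argument of Imbens and Newey (2009). Let $\phi_j$ denote the density of $\varepsilon_{0,j}$.

\begin{prop}\label{prop:ipw}
Suppose (A1) holds. For every measurable $\psi\ge0$,
\begin{equation}\label{eq:ipw}
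\E\left\{\frac{\psi(X_0,X_0-\varepsilon_0)}{\prod_j\phi_j(\varepsilon_{0,j})}\right\}=\int\!\!\int\psi(x,y)\,Q_x(dy)\,dx .
\end{equation}
If the nodes in a set $S$ are set to $x_S$, the remaining nodes have the density $\int\prod_{j\notin S}\phi_j(x_j-y_j)\,Q_x(dy)$.
\end{prop}

\noindent
Neither formula involves the ordering of the nodes. The difficulty is that $\varepsilon_0$ is not observed. Under confounding, it is not a regression residual either.

\subsection{Time-dependent observational data}

We observe $N$ independent copies $(\mathbb{X}_{i,1},\ldots,\mathbb{X}_{i,T})$ of $(X_1,\ldots,X_T)$. A stationary process $\{S_t\}$ is called \emph{reflection positive} if
\[
\E\left\{\overline{G(S_0,S_{-1},\ldots,S_{-n})}\,G(S_0,S_1,\ldots,S_n)\right\}\ge0
\]
for every $n$ and every bounded measurable complex function $G$. We assume the following.
\begin{enumerate}[({B}1)]
\item The processes $\{U_t\}$, $\{\xi_t\}$, $\{\varepsilon_{t,1}\},\ldots,\{\varepsilon_{t,d}\}$ are stationary and mutually independent, and the $\xi_t$ are i.i.d.
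\item The process $\{U_t\}$ is reflection positive.
\item Each $\{\varepsilon_{t,j}\}$ is Gaussian with autocovariance $r_j(t)=\int\rho^{|t|}\nu_j(d\rho)$, where $\nu_j$ is an unknown nonzero finite measure on $(-1,0)\cup(0,1)$.
\end{enumerate}

\noindent
Condition (B2) holds for every stationary reversible Markov chain, since the expectation above then equals $\E|\E(G\mid S_0)|^2$. It passes to functions of such a chain. It thus covers Gaussian AR(1) processes, regularly sampled reversible diffusions, two-state Markov switching, i.i.d.\ confounders and subject-level random effects. It does exclude confounders with oscillating dynamics of period longer than two. Like the main model of Shi et al.\ (2021), model \eqref{eq:model} has no lagged edges. Condition (B3) covers AR(1) errors with any nonzero coefficient, sums of these, and long-memory fractionally integrated noise.

\section{Identification}\label{sec:id}

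Two models are \emph{observationally equivalent} if they give the same law to the observed process. They may differ in their graphs, orderings, hidden spaces and error laws. Every reflection positive process has a \emph{transfer operator}, defined in Appendix \ref{app:rep}. For a reversible Markov chain, it is the transition operator on $L^2$ of the stationary law. Let $\gamma$ denote the standard normal law on a Euclidean space of the appropriate dimension.

\begin{theorem}\label{thm:main}
Suppose two models of the form \eqref{eq:model} satisfy (A1), (A2) and (B1)--(B3), and are observationally equivalent.
\begin{enumerate}[(a)]
\item They have the same joint law of $(X_0,\varepsilon_0)$. Hence they have the same $Q_x$ and the same interventional densities for almost every $x$, and they agree on every $H_0(j,k)$.
\item Suppose also that, in both models, $\xi_t$ is absent and the transfer operator of $\{U_t\}$ is injective. Then the random function $f(\cdot,U_0)\in L^2(\gamma;\R^d)$ has the same law in both.
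\end{enumerate}
\end{theorem}

\noindent
Part (b) applies to the simulation model in Example \ref{ex:hidden}, and to any confounder sampled from a reversible continuous-time Markov process with a strongly continuous semigroup. The potential outcomes at time $0$ are functions of the independent pair $\{f(\cdot,U_0),\varepsilon_0\}$. Their joint laws are therefore identified for almost all values of the interventions. In general, even experiments do not determine such laws (Bareinboim et al., 2022).

We describe the idea of the proof. Reflection positivity turns the passage of time into a self-adjoint operator, and each observed node into a multiplication operator. The observed law determines these operators, up to unitary equivalence, on the subspace that they generate. The operator of node $j$ is the sum of a Gaussian part and a bounded part. No filter need separate the two, since their spectra may coincide. They differ algebraically, however. Under the unitary evolution associated with the time operator, the commutators of the Gaussian part are scalars. Lemma \ref{lem:key} uses this fact to show that any operator commuting with the sum at all times also commutes with the Gaussian part. We apply it to the equivalence between the two models.

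Both temporal assumptions are needed.

\begin{prop}\label{prop:nec}
Let $d=2$ and $0\le\rho<1$. There are two observationally equivalent models that satisfy (A1), (A2) and (B1), and have Gaussian errors with autocovariance $\rho^{|t|}$, such that $H_0(2,1)$ holds in one and fails in the other. When $\rho=0$, both satisfy (B2). When $\rho>0$, both satisfy (B3), and $\{U_t\}$ has the same law as $\{U_{-t}\}$.
\end{prop}

We next remove the boundedness condition for the effect of a single node. Consider
\begin{equation}\label{eq:two}
A_t=b(U_t)+\varepsilon_t,\qquad Y_t=g(A_t,U_t),
\end{equation}
where $A_t$ is real, $Y_t$ is a vector, and $b,g$ are arbitrary measurable functions. Here $\{\varepsilon_t\}$ is a stationary centered Gaussian AR(1) process with unknown positive variance and unknown nonzero coefficient. The process $\{U_t\}$ is independent of it, reflection positive, and mixing in the ergodic-theoretic sense. Any node $k$ of \eqref{eq:model} has the form \eqref{eq:two}, with $A_t=X_{t,k}$ and $Y_t=X_t$, once $\xi_t$ and the other errors are absorbed into $U_t$. A law \emph{has a Gaussian factor} if it is the convolution of some law with a nondegenerate normal law.

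\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(a)]
\item Suppose two models of the form \eqref{eq:two} are observationally equivalent, and the law of $b(U_0)$ has no Gaussian factor in either. Then $g(a,U_0)$ has the same law in both, for almost every $a$.
\item Suppose a law $\mu$ has a Gaussian factor. Then there are two observationally equivalent models of the form \eqref{eq:two} with $b(U_0)\sim\mu$, such that the law of $g(a,U_0)$ depends on $a$ in exactly one of them.
\end{enumerate}
\end{theorem}

\noindent
The condition in (a) holds, for instance, if $b(U_0)$ is bounded on one side, has an atom, or has no real-analytic density. Gaussian factors are a classical obstruction in linear errors-in-variables models (Reiers{\o}l, 1950). Theorem \ref{thm:sharp} shows that they are the only obstruction here, although the outcome equation is unrestricted.

\section{Testing Procedure}\label{sec:test}

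The test compares the empirical characteristic functions of windows of the series with those that the null hypothesis allows. It takes as inputs a constant $B$, a weakly compact set $\cN$ of measures of the kind described in (B3), and a constant $\kappa$. For example, $\cN$ may consist of all measures on $\{c\le|\rho|\le1-c\}$ with mass in $[c,1/c]$.

Let $\Theta$ be the class of models satisfying (A1) and (B1)--(B3) with $|f_j|\le B$ and $\nu_j\in\cN$ for all $j$. For $\theta\in\Theta$, let $\varphi_{\theta,m}$ be the characteristic function of $(X_1,\ldots,X_m)$. The procedure has three steps.

\begin{enumerate}[Step 1.]
\item For $1\le m\le T/2$ and $\omega\in\R^{md}$, compute
\[
\widehat\varphi_m(\omega)=\frac{1}{N(T-m+1)}\sum_{i=1}^N\sum_{t=0}^{T-m}\exp\Big(\ii\sum_{l=1}^m\omega_l^\top\mathbb{X}_{i,t+l}\Big).
\]
\item Define $D^2(\theta)=\sum_{m\le T/2}2^{-m}\int|\widehat\varphi_m-\varphi_{\theta,m}|^2\,d\gamma$. Let $\widehat D_{j,k}$ be the infimum of $D(\theta)$ over the models in $\Theta$ that satisfy $H_0(j,k)$.
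\item Return $p(j,k)=\min\{1,\,6\kappa/(NT\widehat D_{j,k}^2)\}$.
\end{enumerate}

The validity of such a minimum distance test is elementary. The real issue is its power, since null hypotheses with unrestricted mechanisms are often dense in the alternative (Shah and Peters, 2020; Boeken et al., 2026). In our model, a limit of increasingly rough mechanisms acts as one more hidden variable of the type $\xi_t$. Theorem \ref{thm:main} shows that such a variable cannot imitate an edge.

\section{Bidirectional Theory}\label{sec:theory}

Following Shi et al.\ (2021), we let the information grow through either $N$ or $T$. We use two conditions.
\begin{enumerate}[({C}1)]
\item The true model belongs to $\Theta$.
\item $\kappa\ge1+4\sum_{q=1}^T\beta(q)$, where $\beta(q)$ is the $\beta$-mixing coefficient of $\{X_t\}$ at lag $q$.
\end{enumerate}
Condition (C2) always holds with $\kappa=4T+1$. It holds with a constant $\kappa$ when the mixing coefficients are summable.

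\begin{theorem}[Size]\label{thm:size}
Under (C1) and (C2), for all $N\ge1$, $T\ge2$ and $0<\alpha<1$,
\[
\prob\{p(j,k)\le\alpha\text{ for some }(j,k)\text{ such that }H_0(j,k)\text{ holds}\}\le\alpha.
\]
\end{theorem}

To measure the strength of an edge, let $Z\sim\gamma$ on $\R^d$ be independent of $(U_0,\xi_0)$, and let $Z^{(k)}$ be $Z$ with its $k$th coordinate redrawn independently. Define $\Delta_{j,k}$ as the $L^2(\gamma)$ distance between the characteristic functions of
\[
\{Z,f_j(Z,U_0,\xi_0)\}\quad\text{and}\quad\{Z,f_j(Z^{(k)},U_0,\xi_0)\}.
\]
Then $\Delta_{j,k}=0$ if and only if $H_0(j,k)$ holds.

\begin{theorem}[Power]\label{thm:power}
For each $\Delta>0$, there are finite constants $T_0$ and $C$, depending only on $(\Delta,d,B,\cN)$, with the following property. Under (C1) and (C2), if $\Delta_{j,k}\ge\Delta$ and $T\ge T_0$, then
\[
\prob\{p(j,k)>\alpha\}\le\frac{C\kappa}{\alpha NT}.
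\]
\end{theorem}

\noindent
Thus the power tends to one as $N\to\infty$ with $T\ge T_0$ fixed, under no mixing assumption. With a constant $\kappa$, it also tends to one for a single subject as $T\to\infty$. The constants come from a compactness argument and are not explicit. The next result shows that the parametric rate of Shi et al.\ (2021) cannot extend to this class.

\begin{prop}\label{prop:rate}
Let $d=2$, and let $\cN$ contain the unit point mass at $1/2$. For all large $NT$, there are two models in $\Theta$, one with $\Delta_{2,1}=0$ and the other with $\Delta_{2,1}\ge c/\log(NT)$, whose data distributions are within $4/(NT)$ in total variation. Here $c>0$ depends only on $B$, and $\sum_q\beta(q)$ is bounded by an absolute constant in both models.
\end{prop}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arveson, W. (1974). On groups of automorphisms of operator algebras. \emph{J. Funct. Anal.} 15, 217--243.

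Bareinboim, E., Correa, J., Ibeling, D. and Icard, T. (2022). On Pearl's hierarchy and the foundations of causal inference. In \emph{Probabilistic and Causal Inference: The Works of Judea Pearl}. ACM.

Boeken, P., Skapinakis, E., Genin, K. and Mooij, J. (2026). Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946.

Borchers, H.-J. (1966). Energy and momentum as observables in quantum field theory. \emph{Comm. Math. Phys.} 2, 49--54.

Chen, L., Li, C., Shen, X. and Pan, W. (2024). Discovery and inference of a causal network with hidden confounding. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2309.09420.

Cui, F., Fowler, C., Cai, X., Onnela, J.-P., Baker, J. and Valeri, L. (2026). Proximal causal inference for time series from N-of-1 mobile device data. arXiv:2610.22647.

Hochsprung, T., Runge, J. and Gerhardus, A. (2025). Using time structure to estimate causal effects. arXiv:2504.11076.

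Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171, 32--44.

Hyv\"arinen, A. and Morioka, H. (2017). Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}.

Imbens, G. and Newey, W. (2009). Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica} 77, 1481--1512.

Janzing, D., Peters, J., Mooij, J. and Sch\"olkopf, B. (2009). Identifying confounders using additive noise models. \emph{UAI}.

Kac, M. (1959). On the partition function of a one-dimensional gas. \emph{Phys. Fluids} 2, 8--12.

Li, C., Shen, X. and Pan, W. (2024). Nonlinear causal discovery with confounders. \emph{J. Amer. Statist. Assoc.} 119.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.

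Osterwalder, K. and Schrader, R. (1973). Axioms for Euclidean Green's functions. \emph{Comm. Math. Phys.} 31, 83--112.

Parthasarathy, K. R. (1992). \emph{An Introduction to Quantum Stochastic Calculus}. Birkh\"auser.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Schur, F. and Peters, J. (2024). DecoR: Deconfounding time series with robust regression. arXiv:2406.07005.

Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Shi, C., Zhou, Y. and Li, L. (2021). Testing directed acyclic graph via structural, supervised and generative adversarial learning. arXiv:2106.01474.

Thams, N., S{\o}ndergaard, R., Weichwald, S. and Peters, J. (2022). Identifying causal effects using instrumental time series: Nuisance IV and correcting for the past. arXiv:2203.06056.

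Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
\par\endgroup

\appendix
\section{Proofs}

Section \ref{app:rep} sets up the operators used for Theorems \ref{thm:main} and \ref{thm:sharp}. The results are then proved in the order in which they were stated. The separation lemma is proved last, in Section \ref{app:key}.

\subsection{Hilbert space representation}\label{app:rep}

\textbf{The construction.} Let $\{S_t\}$ be reflection positive. For bounded measurable functions of finitely many of $S_0,S_1,\ldots$, put
\[
\ip{G}{G'}=\E\{\overline{G(S_0,S_{-1},\ldots)}\,G'(S_0,S_1,\ldots)\}.
\]
This form is nonnegative and hence Hermitian. Taking $G=1$ shows that the process is invariant in law under time reversal, so $\|G\|^2\le\E|G|^2$. Factoring out the null vectors and completing gives a Hilbert space $\cE$. Let $\Omega$ be the constant function $1$.

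The transfer operator is the shift $KG=G(S_1,S_2,\ldots)$. It is symmetric by stationarity, so $\|K^nG\|^2\le\|K^{n-1}G\|\,\|K^{n+1}G\|$. Also, $\|K^nG\|\le\sup|G|$. A bounded log-convex sequence is nonincreasing, so $K$ is a self-adjoint contraction.

Multiplication by a bounded function $g(S_0)$ defines an operator $M_g$. Its norm is at most $\sup|g|$, because $\sup|g|^2-|g|^2$ is a square. The map $g\mapsto M_g$ preserves products and adjoints, and takes bounded pointwise limits to strong limits. Moreover,
\begin{equation}\label{eq:words}
\E\prod_{t=0}^ng_t(S_t)=\ip{\Omega}{M_{g_0}KM_{g_1}\cdots KM_{g_n}\Omega}.
\end{equation}

For a reversible Markov chain, the map $G\mapsto\E(G\mid S_0)$ identifies $\cE$ with $L^2$ of the stationary law, and $K$ with the transition operator. In particular, for an i.i.d.\ process, $K$ is the projection onto the constants. Independent reflection positive processes are jointly reflection positive, and their spaces and transfer operators combine by tensor products. This is immediate on sums of product functions, and extends to all $G$ by approximation in $L^2$.

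\medskip\noindent
\textbf{Gaussian errors.} We recall standard facts about the symmetric Fock space $\cF$ over the complex space $L^2(\nu)$ (Parthasarathy, 1992, Sections 19--20). It is the closed span of vectors $e(h)$, $h\in L^2(\nu)$, with $\ip{e(g)}{e(h)}=\exp\ip{g}{h}$. A contraction $R$ of $L^2(\nu)$ acts by $\Gamma(R)e(h)=e(Rh)$. The Weyl operators
\[
W(h)e(g)=\exp(-\|h\|^2/2+\ii\ip{h}{g})\,e(g+\ii h)
\]
are unitary and strongly continuous in $h$. For unitary $R$, they satisfy
\begin{equation}\label{eq:weyl}
W(g)W(h)=e^{-\ii\,\mathrm{Im}\ip{g}{h}}W(g+h),\qquad\Gamma(R)W(h)\Gamma(R)^*=W(Rh).
\end{equation}
For a number $z$, we write $W(z)$ and $e(z)$ when $h$ is the constant function $z$.

Let $\{\varepsilon_t\}$ be Gaussian with autocovariance $\int\rho^{|t|}\nu(d\rho)$. For real $u_0,\ldots,u_n$, map $\exp(\ii\sum u_t\varepsilon_t)$, divided by its mean, to $e(\ii\sum u_t\rho^t)$. A Gaussian calculation shows that this map preserves inner products. The images span a dense subspace, because polynomials are dense in $L^2(\nu)$ and $e(h)$ is analytic in $h$. So $\{\varepsilon_t\}$ is reflection positive, with
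\[
\cE=\cF,\qquad K=\Gamma(\rho),\qquad M_{\exp(\ii u\varepsilon_0)}=W(u).
\]

\medskip\noindent
\textbf{The unitary evolution.} Apply the construction to $S_t=(\varepsilon_t,U_t,\xi_t)$. We discard the odd times and relabel the even ones. This preserves all assumptions, replaces $\nu_j$ by its image under $\rho\mapsto\rho^2$, and replaces $K$ by a restriction of $K^2$. We may therefore assume that $K\ge0$ and that each $\nu_j$ lives on $(0,1)$.

Let $P$ be the projection onto $\cH=(\ker K)^\perp$. On $\cH$, define
\[
L=-\log K\ge0,\qquad\tau_t(C)=e^{\ii tL}Ce^{-\ii tL}.
\]
Fix a node $j$. Write $\cE=\cF\otimes\cE_0$ and $K=\Gamma(\rho)\otimes K_0$, where $\cF$ belongs to $\varepsilon_j$ and $\cE_0$ belongs to all other coordinates of $S$. Since $\Gamma(\rho)$ is injective, $P=I\otimes P_0$, where $P_0$ projects onto $\cK=(\ker K_0)^\perp$. With $\lambda(\rho)=-\log\rho$ and $L_0=-\log K_0$, we have
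\begin{equation}\label{eq:tensor}
\cH=\cF\otimes\cK,\qquad e^{\ii tL}=\Gamma(e^{\ii t\lambda})\otimes e^{\ii tL_0}.
\end{equation}

\medskip\noindent
\textbf{Equivalent models.} Use primes for a second, observationally equivalent model. A \emph{word} is a finite product of copies of $K$ and operators $M_g$, where $g$ is a function of the observed variables at time $0$. By \eqref{eq:words}, the observed law determines the inner products of words applied to $\Omega$. Matching words therefore defines a unitary map between the closed spans of these vectors in the two models. These spans reduce every word. Extending the map by zero gives $J:\cE\to\cE'$ with $J\Omega=\Omega'$ and $J^*\Omega'=\Omega$.

Call a pair of operators $(C,C')$ \emph{matched} if $JC=C'J$. Corresponding words are matched, and matching is preserved by sums, products and strong limits. Hence bounded Borel functions of $K$ and $K'$ are matched, and $J$ maps $\cH$ into $\cH'$. Every matched pair satisfies $\ip{\Omega}{C\Omega}=\ip{\Omega'}{C'\Omega'}$.

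\subsection{Proof of Proposition \ref{prop:ipw}}

Fix $(u,w)$. By (A1), the map $x\mapsto x-f(x,u,w)$ is a composition of shears, so it is a bijection that preserves Lebesgue measure. Given $(U_0,\xi_0)=(u,w)$, the density of $X_0$ is thus $\prod_j\phi_j\{x_j-f_j(x,u,w)\}$. This density cancels the denominator in \eqref{eq:ipw}. After an intervention on $S$, the same argument gives the product over $j\notin S$. Integrating over $(u,w)$ proves both claims. \eop

\subsection{Proof of Theorem \ref{thm:main}}

In Steps 1 to 3, we fix a node $j$, drop its index, and show that its Weyl operators are matched. Steps 4 and 5 deduce the two parts.

\smallskip\noindent
\textbf{Step 1.} By acyclicity, $b=X_{0,j}-\varepsilon_{0,j}$ is a function of $U_0$, $\xi_0$ and the errors of the other nodes. On $\cH$, we thus have
\[
PM_{\exp(\ii uX_{0,j})}P=W(u)\otimes P_0M_{\exp(\ii ub)}P_0 .
\]
On the tensor factor of $\xi$, the operator $P_0$ projects onto the constants. Hence $P_0M_gP_0=P_0M_{\E_\xi g}P_0$, where $\E_\xi$ integrates out $\xi_0$. By (A2), $\bar b=P_0M_{\E_\xi b}P_0$ is a bounded self-adjoint operator on $\cK$. By dominated convergence,
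\[
\big\|P_0M_{\exp(\ii ub/n)}P_0-I-\ii u\bar b/n\big\|\le\E\min\{2|u|B(\xi_0)/n,\;u^2B(\xi_0)^2/n^2\}=o(1/n).
\]
It follows that $\{PM_{\exp(\ii uX_{0,j}/n)}P\}^n$ converges in norm to $V(u)=W(u)\otimes e^{\ii u\bar b}$. So $V(u)$ and $V'(u)$ are matched.

\smallskip\noindent
\textbf{Step 2.} We show that $\nu=\nu'$. For an integer $t\ge0$,
\[
\ip{\Omega}{V(u)K^tV(u)\Omega}=e^{-cu^2}E(u),
\]
where $c=r(0)+r(t)$ and $E(u)=\ip{\Omega}{(I\otimes e^{\ii u\bar b}K_0^te^{\ii u\bar b})\Omega}$. The function $E$ is entire of exponential type, is bounded on $\R$, and has $E(0)=1$. By Step 1, $e^{-cu^2}E(u)=e^{-c'u^2}E'(u)$, where $E'$ is the corresponding function of the second model.

If $c>c'$, then $E'$ has Gaussian decay on $\R$, so its Fourier transform is real analytic. By the Paley--Wiener theorem, this transform also has compact support. It must vanish, which contradicts $E'(0)=1$. By symmetry, $c=c'$. Thus $\nu$ and $\nu'$ have the same moments, and so they are equal.

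\smallskip\noindent
\textbf{Step 3.} We may now write $\cH\oplus\cH'=\cF\otimes(\cK\oplus\cK')$. The operator $(v,v')\mapsto(0,Jv)$ commutes with $e^{\ii tL}\oplus e^{\ii tL'}$ and with $W(u)\otimes\exp\{\ii u(\bar b\oplus\bar b')\}$. By Lemma \ref{lem:key}, it commutes with every $W(h)\otimes I$. So the Weyl operators $W_j(h)$ of node $j$ are matched. This holds for every $j$, and does not require the two models to share an ordering.

\smallskip\noindent
\textbf{Step 4.} For $u\in\R^d$ and bounded $g$,
\[
\E\{e^{\ii u^\top\varepsilon_0}g(X_0)\}=\ip{\Omega}{W_1(u_1)\cdots W_d(u_d)\,PM_{g(X_0)}P\,\Omega}.
\]
All operators on the right are matched, so the law of $(X_0,\varepsilon_0)$ is the same in both models. Proposition \ref{prop:ipw} gives the rest of (a).

\smallskip\noindent
\textbf{Step 5.} Under the conditions of (b), $P=I$. By Step 3 and a monotone class argument, multiplication by any bounded function $G(\varepsilon_0,X_0)$ is matched. Write $X_0=\Phi(\varepsilon_0,U_0)$, where $\Phi(\cdot,u)$ is the inverse of $x\mapsto x-f(x,u)$.

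By \eqref{eq:weyl}, conjugation by $W_j(\ii s)$ multiplies $W_j(u)$ by $\exp\{2\ii r_j(0)su\}$, for real $s$ and $u$. It therefore acts on multiplication operators by adding $2r_j(0)s$ to $\varepsilon_{0,j}$. Hence multiplication by $G\{\varepsilon_0+s,\Phi(\varepsilon_0+s,U_0)\}$ is matched for every $s\in\R^d$.

Take $G(e,x)=\chi(x)(x_j-e_j)$, where $\chi$ is continuous with compact support and $x_j-e_j$ is truncated at a common bound for $|f_j|$ and $|f_j'|$. Integrate over $s$. Since $\Phi(\cdot,u)$ preserves Lebesgue measure, multiplication by $\int\chi(x)f_j(x,U_0)\,dx$ is matched. So are products of such operators. These bounded linear functionals of $f(\cdot,U_0)$ thus have the same joint moments in the two models, which proves (b). \eop

\subsection{Proof of Proposition \ref{prop:nec}}

We use the Gaussian representation of a system with exponential interactions, an idea due to Kac (1959). Let $R_n$ be the $n\times n$ circulant matrix with entries $\sum_{l\in\mathbb{Z}}\rho^{|t-t'+ln|}$, which is positive definite. Give $(A,s)\in\R^n\times\{-1,1\}^n$ the density proportional to
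\[
\exp(-a^\top R_n^{-1}a/2+s^\top a).
\]
Completing the square shows that $A-R_ns$ is $N(0,R_n)$ and independent of $s$. On the other hand, given $A$, the $s_t$ are independent, with $\prob(s_t=1\mid A)=\ell(A_t)$ for $\ell(a)=e^a/(e^a+e^{-a})$.

Extend these sequences periodically, and pass to a subsequence along which the law of $s$ converges on the compact space $\{-1,1\}^{\mathbb{Z}}$. The limit is stationary and invariant under time reversal. In the limit,
\[
A_t=b_t+\varepsilon_{t,1},\qquad b_t=\sum_{l\in\mathbb{Z}}\rho^{|l|}s_{t+l},
\]
where $\{\varepsilon_{t,1}\}$ is Gaussian with autocovariance $\rho^{|t|}$ and independent of $s$. The conditional law of $s$ given $A$ is unchanged, because $b_t$ and $\ell$ are continuous.

Set $U_t=(b_t,s_t)$ and $X_{t,1}=A_t$ in both models, and let $\xi_t$ be uniform on $[0,1]$. In the first model, let $X_{t,2}=s_t+\varepsilon_{t,2}$. In the second, let $X_{t,2}=2\,\mathbb{I}\{\xi_t\le\ell(X_{t,1})\}-1+\varepsilon_{t,2}$. The observed laws agree, and $H_0(2,1)$ holds only in the first. When $\rho=0$, the $U_t$ are i.i.d., so (B2) holds. \eop

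\subsection{Proof of Theorem \ref{thm:sharp}}

Steps 1 to 4 prove (a), and Step 5 proves (b). We use Section \ref{app:rep} with $S_t=(\varepsilon_t,U_t)$. Now $\nu$ is a point mass of size $\sigma^2=\mathrm{Var}(\varepsilon_0)$, and $\lambda>0$ is a number. Mixing implies that $K^n$ converges weakly to the projection onto $\Omega$, so $\ker L$ is spanned by $\Omega$. Write $\omega(C)=\ip{\Omega}{C\Omega}$, and let $\varphi$ be the characteristic function of $b(U_0)$. We abbreviate $W(z)\otimes I$ to $W(z)$, and $e(z)\otimes1$ to $e(z)$. On $\cH$, put
\[
B(u)=PM_{\exp\{\ii ub(U_0)\}}P,\qquad V(u)=PM_{\exp(\ii uA_0)}P=W(u)B(u).
\]

Let $\cA$ be the von Neumann algebra generated by all $\tau_t\{V(u)\}$, and let $\cC$ be its commutant. By \eqref{eq:weyl}, conjugation by $W(z)$ multiplies each generator by a scalar. So it preserves $\cA$ and $\cC$, as does $\tau_t$. Let $\Pi\in\cC$ be the projection onto $\cV=\overline{\cA\Omega}$, and let $\Pi^c\in\cA$ be the projection onto $\overline{\cC\Omega}$.

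\smallskip\noindent
\textbf{Step 1.} We begin with a standard consequence of $L\ge0$. For bounded operators $C$ and $H$,
\begin{equation}\label{eq:factor}
\omega(HC)=\omega(H)\,\omega(C)\quad\text{if $C$ commutes with every }\tau_t(H).
\end{equation}
Indeed, in that case $\omega(He^{-\ii tL}C)=\omega(Ce^{\ii tL}H)$. The two sides are Fourier transforms of finite measures on $(-\infty,0]$ and on $[0,\infty)$. Their common measure is therefore concentrated at $0$, where its mass is $\omega(H)\omega(C)$.

By \eqref{eq:factor}, $\Pi^c\Pi$ is the projection onto $\Omega$. Next, apply \eqref{eq:factor} to the Weyl conjugates of $H\in\cA$ and $C\in\cC$. This gives, for $w=z$,
\begin{equation}\label{eq:coh}
e^{\sigma^2\bar wz}\ip{e(w)}{HCe(z)}=\ip{e(w)}{He(z)}\,\ip{e(w)}{Ce(z)}.
\end{equation}
Both sides are entire in $(\bar w,z)$, so \eqref{eq:coh} holds for all complex $w$ and $z$.

\smallskip\noindent
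\textbf{Step 2.} We show that $e(z)\in\cV$. Expand $e(z)=\sum_n(\sigma z)^ne_n/\sqrt{n!}$, where $e_n$ is a unit eigenvector of $L$ with eigenvalue $n\lambda$. Since $\Pi$ commutes with $e^{\ii tL}$,
\[
\ip{e(w)}{\Pi e(z)}=\sum_np_n\frac{(\sigma^2\bar wz)^n}{n!},\qquad p_n=\|\Pi e_n\|^2\in[0,1],\quad p_0=1.
\]
Taking $H=\Pi^c$ and $C=\Pi$ in \eqref{eq:coh} shows that this function has no zeros. It has exponential type in $\bar wz$, so by Hadamard's theorem it equals $\exp(p_1\sigma^2\bar wz)$.

Put $c=(1-p_1)\sigma^2$ and $v_u=e^{cu^2/2}M_{\exp(-\ii uA_0)}\Pi W(u)\Omega\in\cE$. Apply \eqref{eq:coh} with $w=\ii s$, $z=\ii u$, $H=V(s-u)$ and $C=\Pi$. We obtain
\[
\ip{v_s}{v_u}=e^{c(s^2+u^2)/2}e^{-csu}\,\omega\{W(-s)V(s-u)W(u)\}=e^{c(s-u)^2/2}\varphi(s-u).
\]
By Bochner's theorem, $e^{cu^2/2}\varphi(u)$ is a characteristic function. As $b(U_0)$ has no Gaussian factor, $c=0$. Hence $\|\Pi e(z)\|=\|e(z)\|$, so $e(z)\in\cV$. It follows that every $W(z)$ maps $\cV$ onto itself. The same holds in the second model.

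\smallskip\noindent
\textbf{Step 3.} We show that the two error processes have the same law. The law of $A_0$ gives $\varphi(u)e^{-\sigma^2u^2/2}=\varphi'(u)e^{-\sigma'^2u^2/2}$. The absence of Gaussian factors then forces $\sigma=\sigma'$.

Suppose that $\lambda\ne\lambda'$. Identify $\cV$ with $\cV'$ through $J$, so that $W(z)$ and $W'(z')$ both act on $\cV$. Conjugation by either one multiplies each generator of $\cA$ by a scalar, so their group commutator commutes with $\cA$ on $\cV$. Any such operator, extended by zero, lies in $\cC$. It maps $\Omega$ into the range of $\Pi^c\Pi$, and is therefore a scalar on $\cV$. Thus
\[
W(z)W'(z')=\chi(z,z')W'(z')W(z),
\]
where $\chi$ is a continuous character in each argument. Such a function has the form $\exp\{\ii\,\mathrm{Re}(c_1z\bar z'+c_2zz')\}$. Applying $\tau_t$ shows that it is invariant under $(z,z')\mapsto(e^{\ii t\lambda}z,e^{\ii t\lambda'}z')$. Since $\lambda\pm\lambda'\ne0$, we get $\chi=1$.

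Consequently, $W'(-u)B(u)$ commutes with every $W(z)$. By \eqref{eq:factor},
\[
\varphi'(u)=\omega\{W'(-u)V(u)\}=e^{-\sigma^2u^2/2}\,q(u),\qquad q(u)=\omega\{W'(-u)B(u)\}.
\]
For real $s$, the operator $W'(s)$ commutes with $V(u)$ and $W(u)$, and hence with $B(u)$. So $q(s-u)=\ip{y_s}{y_u}$, where $y_u=M_{\exp\{-\ii ub(U_0)\}}W'(u)\Omega$. Then $q$ is a characteristic function, and $b'(U'_0)$ has a Gaussian factor. This contradiction gives $\lambda=\lambda'$.

\smallskip\noindent
\textbf{Step 4.} Dividing characteristic functions shows that $\{b(U_t)\}$ has the same law in both models. So does $\{(\varepsilon_t,A_t)\}$. Hence $W(u)\Omega$ and $W'(u)\Omega'$ have the same inner products with the corresponding vectors generated by words in $A_0$ alone. The closed span of these vectors contains $\cV$, so by Step 2, $JW(u)\Omega=W'(u)\Omega'$.

Therefore $\E\{e^{-\ii u\varepsilon_0}G(A_0,Y_0)\}=\ip{W(u)\Omega}{M_G\Omega}$ is the same in both models for every bounded $G$. This identifies the law of $(\varepsilon_0,A_0,Y_0)$. With $\phi$ the density of $\varepsilon_0$, part (a) follows from
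\[
\E\{\psi(A_0,Y_0)/\phi(\varepsilon_0)\}=\int\E\psi\{a,g(a,U_0)\}\,da,\qquad\psi\ge0.
\]

\smallskip\noindent
\textbf{Step 5.} Write $\mu=\mu_0*N(0,c)$ with $c>0$. Let $\zeta_t$ be i.i.d.\ with law $\mu_0$. Independently, let $\{\varepsilon_t\}$ and $\{\eta_t\}$ be independent copies of a Gaussian AR(1) process with variance $c$. Put $A_t=\zeta_t+\eta_t+\varepsilon_t$ and $Y_t=\eta_t$. If $U_t=(\zeta_t,\eta_t)$ and the error is $\varepsilon_t$, then $g(a,U_t)=\eta_t$. If $U_t=(\zeta_t,\varepsilon_t)$ and the error is $\eta_t$, then $g(a,U_t)=a-\zeta_t-\varepsilon_t$. This proves (b). \eop

\subsection{Proof of Theorem \ref{thm:size}}

Let $\theta^*$ be the true model. The summands of $\widehat\varphi_m(\omega)$ have modulus one. Within a subject, their covariance at lag $q\ge0$ has modulus at most $1$ if $q<m$, and at most $2\beta(q-m+1)$ otherwise. Since $T-m+1\ge T/2$,
\[
\E|\widehat\varphi_m(\omega)-\varphi_{\theta^*,m}(\omega)|^2\le\frac{2m-1+4\sum_{q=1}^T\beta(q)}{N(T-m+1)}\le\frac{2(2m-1)\kappa}{NT}.
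\]
As $\sum_m2^{-m}(2m-1)=3$, we obtain
\begin{equation}\label{eq:mse}
\E D^2(\theta^*)\le6\kappa/(NT).
\end{equation}
For every true null hypothesis, $\widehat D_{j,k}\le D(\theta^*)$. So any false rejection implies $D^2(\theta^*)\ge6\kappa/(\alpha NT)$. By Markov's inequality, this event has probability at most $\alpha$. \eop

\subsection{Proof of Theorem \ref{thm:power}}

\textbf{Step 1.} We show that every sequence in $\Theta$ has a subsequence along which the finite-dimensional laws of $\{X_t\}$, and all the $\Delta_{j,k}$, converge to those of a model in $\Theta$. We use the Young measure relaxation of the mechanisms. After passing to a subsequence, we may assume that all models have the ordering $1,\ldots,d$, and that each $\nu_j$ converges in $\cN$.

Let $\mathcal{Y}$ be the set of laws $F$ of pairs $(x,y)\in\R^d\times[-B,B]^d$ such that $x\sim\gamma$ and, for each $j$, $(x_{<j},y_{\le j})$ is independent of $x_{\ge j}$. This set is tight and weakly closed, hence compact. For a model in the sequence, let $F_t\in\mathcal{Y}$ be the image of $\gamma$ under $x\mapsto\{x,f(x,U_t,\xi_t)\}$. The process $\{F_t\}$ is stationary and reflection positive.

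Let $\phi_\nu$ be the density of $(\varepsilon_1,\ldots,\varepsilon_m)$. It exists and depends continuously on $(\nu_1,\ldots,\nu_d)$, because a mixture of AR(1) covariance matrices is positive definite. Let $\gamma(x)$ also denote the density of $\gamma$. As in Proposition \ref{prop:ipw}, for continuous $\psi$ with compact support,
\begin{equation}\label{eq:young}
\E\psi(X_1,\ldots,X_m)=\E\int\psi(x)\,\phi_\nu(x-y)\prod_{t=1}^m\frac{F_t(dx_t,dy_t)}{\gamma(x_t)}.
\end{equation}
In addition, $\gamma(dx)Q_x(dy)=\E F_0(dx,dy)$.

Along a further subsequence, the law of $\{F_t\}$ converges on $\mathcal{Y}^{\mathbb{Z}}$. The limit is stationary. It satisfies the reflection positivity inequality for continuous $G$, and hence for bounded measurable $G$ by approximation in $L^2$.

We build the limit model as follows. Let $\{U_t\}$ be the limiting process $\{F_t\}$, and let $\xi_t$ be uniform on $(0,1)^d$. Recursively, let $f_j(x_{<j},F,w)$ be the $w_j$-quantile of the conditional law of $y_j$ given $(x_{<j},y_{<j})$ under $F$, evaluated at $y_{<j}=f_{<j}$. These conditional laws can be chosen jointly measurable in $F$, as limits along dyadic partitions. By the independence in the definition of $\mathcal{Y}$, the pair $\{x,f(x,F,\xi_0)\}$ has law $F$ when $x\sim\gamma$.

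With the limiting $\nu_j$, this model lies in $\Theta$ and satisfies \eqref{eq:young}. The integral in \eqref{eq:young} is bounded and jointly continuous in $(F_1,\ldots,F_m)$ and the $\nu_j$, so the finite-dimensional laws converge. Finally, $\E F_0$ converges weakly, and $\Delta_{j,k}$ is a continuous function of $\E F_0$.

\smallskip\noindent
\textbf{Step 2.} There are $m_0$ and $c>0$ such that
\[
\sum_{m\le m_0}2^{-m}\int|\varphi_{\theta,m}-\varphi_{\theta',m}|^2\,d\gamma\ge c^2
\]
whenever $\theta,\theta'\in\Theta$, $\Delta_{j,k}(\theta)=0$ and $\Delta_{j,k}(\theta')\ge\Delta$. Otherwise, choose a violating pair for $m_0=n$ and $c=1/n$, for each $n$. Step 1 then gives two observationally equivalent models in $\Theta$, one with $\Delta_{j,k}=0$ and one with $\Delta_{j,k}\ge\Delta$. This contradicts Theorem \ref{thm:main}.

\smallskip\noindent
\textbf{Step 3.} Take $T_0=2m_0$ and $C=24/c^2$. We may assume $C\kappa/(NT)<\alpha$, since the bound is trivial otherwise. By Step 2 and the triangle inequality, $\widehat D_{j,k}\ge c-D(\theta^*)$. So $p(j,k)>\alpha$ implies $D(\theta^*)>c/2$. By \eqref{eq:mse}, this event has probability at most $C\kappa/(NT)$. \eop

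\subsection{Proof of Proposition \ref{prop:rate}}

We suppress the time index. Let $\varepsilon_1,\varepsilon_2,U$ be independent Gaussian AR(1) processes with variance $1$ and coefficient $1/2$. Put $s^2=B^2/\{4\log(NT)\}$ and $a=2s^2/(1+s^2)$. Let $(\varepsilon_1',U')$ be the reflection of $(\varepsilon_1,U)$ in the line spanned by $(1,s)$. It has the same law as $(\varepsilon_1,U)$, and
\[
\varepsilon_1'+sU'=\varepsilon_1+sU,\qquad sU=a(\varepsilon_1+sU)-sU'.
\]
With $[\,\cdot\,]$ denoting truncation to $[-B,B]$, consider the two models
\begin{align*}
X_1&=[sU]+\varepsilon_1,& X_2&=[sU]+\varepsilon_2;\\
X_1&=[sU']+\varepsilon_1',& X_2&=[aX_1-sU']+\varepsilon_2.
\end{align*}
Their data coincide unless $|sU|$ or $|sU'|$ exceeds $B$ at some observation. This has probability at most $4NT\exp\{-B^2/(2s^2)\}=4/(NT)$. Both series are functions of one fixed Gaussian AR(1) process in $\R^3$, which bounds their mixing coefficients.

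The first model has $\Delta_{2,1}=0$. In the second, without truncation, the two characteristic functions defining $\Delta_{2,1}$ are Gaussian with ratio $\exp(-a\omega_1\omega_3)$. Their distance is of order $a$ as $s\to0$. Truncation changes each by at most $2\prob(|aZ_1-sU'|>B)=o(a)$. Hence $\Delta_{2,1}$ is of order $1/\log(NT)$. \eop

\subsection{The separation lemma}\label{app:key}

Let $\nu$ be a finite measure on $(0,1)$, let $\cK$ be any Hilbert space, and let $L_0\ge0$ be self-adjoint on $\cK$. Define $L\ge0$ on $\cF\otimes\cK$ by \eqref{eq:tensor}, and define $\tau_t$ as before.

\begin{lemma}\label{lem:key}
Let $b$ be a bounded self-adjoint operator on $\cK$. If a bounded operator commutes with $\tau_t\{W(u)\otimes e^{\ii ub}\}$ for all real $t$ and $u$, then it commutes with $W(h)\otimes I$ for every $h\in L^2(\nu)$.
\end{lemma}

\noindent
\textit{Proof}: Let $\cC$ be the set of operators satisfying the hypothesis. It is a norm-closed algebra, closed under adjoints and invariant under $\tau_t$. Let $\pi_h$ denote conjugation by $W(h)\otimes I$. By \eqref{eq:weyl}, $\pi_g\pi_h=\pi_{g+h}$, and $\pi_h$ multiplies each $\tau_t\{W(u)\otimes e^{\ii ub}\}$ by a scalar. So $\pi_h$ preserves $\cC$. We must show that it is the identity on $\cC$.

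Step 1 shows that, in suitable directions, $\pi$ has bounded generators on $\cC$. Step 2 is a localization device. Step 3 uses $L\ge0$ to show that these generators do not vary with time. Step 4 concludes.

\smallskip\noindent
\textbf{Step 1.} Put $h_t=e^{\ii t\lambda}\in L^2(\nu)$ and $b_t=\tau_t(I\otimes b)$. For $C\in\cC$, the hypothesis gives $\pi_{uh_t}(C)=e^{-\ii ub_t}Ce^{\ii ub_t}$. Hence
\[
\|\pi_{uh_t}(C)-C\|\le2|u|\,\|b\|\,\|C\|.
\]
Let $g=\int\varphi(t)h_t\,dt$, where $\varphi$ is a real step function with compact support. Approximate $g$ by Riemann sums, and use the group law and the strong continuity of $W$. This gives
\[
\|\pi_{ug}(C)-C\|\le2|u|\,\|b\|\,\|\varphi\|_1\|C\|.
\]
So on $\cC$ we have $\pi_{ug}=e^{\ii u\delta}$ for a bounded linear map $\delta$, with $\|\delta\|\le2\|b\|\,\|\varphi\|_1$. These generators commute with one another and are linear in $\varphi$. By analytic continuation in $u$, for real $v$,
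\begin{equation}\label{eq:hom}
e^{v\delta}(xy)=e^{v\delta}(x)\,e^{v\delta}(y),\qquad e^{v\delta}(x^*)=\{e^{-v\delta}(x)\}^*.
\end{equation}
Fix $a>0$, and let $\delta_t$ be the generator for $g_t=\int_t^{t+a}h_s\,ds$. Then
\begin{equation}\label{eq:cov}
\delta_0\tau_{-t}=\tau_{-t}\delta_t,\qquad\|\delta_t-\delta_{t'}\|\le4\|b\|\,|t-t'|.
\end{equation}

\smallskip\noindent
\textbf{Step 2.} Let $\delta$ be any generator from Step 1, and let $x\in\cC$ be nonzero. We claim that there is a real $\zeta$, which can be taken nonzero if $\delta x\ne0$, with the following property. For every $\eta>0$, there are a map $R=\int k(u)e^{\ii u\delta}du$ and a constant $c$ such that
\begin{equation}\label{eq:loc}
Rx\ne0,\qquad\|e^{v\delta}R\|\le c\,e^{v\zeta+\eta|v|}\quad\text{for all }v\in\R.
\end{equation}

Choose a bounded linear functional $\ell$ with $\ell(\delta x)\ne0$ if $\delta x\ne0$, and with $\ell(x)\ne0$ otherwise. The function $u\mapsto\ell(e^{\ii u\delta}x)$ is bounded and not identically zero. Let $\zeta$ lie in the support of its distributional Fourier transform. If $\delta x\ne0$, the function is not constant, and so it is not a polynomial. We may then take $\zeta\ne0$.

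By the definition of the support, there is a smooth $\chi$, compactly supported in $(\zeta-\eta,\zeta+\eta)$, such that $k(u)=\int\chi(w)e^{-\ii wu}dw$ gives $\ell(Rx)\ne0$. Two integrations by parts give $|k(u+\ii v)|\le c_0(1+u^2)^{-1}e^{v\zeta+\eta|v|}$. Shifting the contour gives $e^{v\delta}R=\int k(u+\ii v)e^{\ii u\delta}du$. Since each $e^{\ii u\delta}$ is an isometry, \eqref{eq:loc} follows.

\smallskip\noindent
\textbf{Step 3.} We show that $\delta_s=\delta_0$ for every $s$. Suppose instead that $(\delta_0-\delta_s)C\ne0$ for some $C\in\cC$. Apply Step 2 to $\delta_0-\delta_s$ and $C$, to obtain $\zeta_1\ne0$ and, with $\eta=|\zeta_1|/6$, a map $R_1$. Apply it again to $\delta_0$ and $R_1C$ with the same $\eta$, to obtain $\zeta_2$ and $R_2$. Then $x=R_2R_1C$ is a nonzero element of $\cC$. All these maps commute, so for some constant $c$,
\[
\|e^{v\delta_0}x\|\le c\,e^{v\zeta_2+\eta|v|},\qquad\|e^{-v\delta_s}x\|\le c\,e^{v(\zeta_1-\zeta_2)+2\eta|v|}.
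\]

By \eqref{eq:cov}, we have $\|\delta_t-\delta_0\|\le\eta$ and $\|\delta_{t'}-\delta_s\|\le\eta$ for $t$ near $0$ and $t'$ near $s$. For such $t$ and $t'$, put $y=\tau_{-t}(x)\,\tau_{-t'}(x^*)$. By \eqref{eq:hom} and \eqref{eq:cov}, whenever $v\zeta_1<0$,
\[
\|e^{v\delta_0}y\|\le\|e^{v\delta_t}x\|\,\|e^{-v\delta_{t'}}x\|\le c^2e^{v\zeta_1+5\eta|v|}=c^2e^{-\eta|v|}.
\]
Choose $n$ with $n\eta>\|\delta_0\|$. For any $y_1,\ldots,y_n$ of this form, each with its own pair $(t,t')$,
\[
\|y_1\cdots y_n\|\le e^{|v|\,\|\delta_0\|}\,\|e^{v\delta_0}(y_1\cdots y_n)\|\le c^{2n}e^{(\|\delta_0\|-n\eta)|v|}.
\]
Letting $|v|\to\infty$ shows that $y_1\cdots y_n=0$. Writing out the conjugations, we get
\begin{equation}\label{eq:zero}
x\,e^{\ii w_1L}\,x^*\,e^{\ii w_2L}\,x\cdots x\,e^{\ii w_{2n-1}L}\,x^*=0
\end{equation}
for all $w$ in a nonempty open box in $\R^{2n-1}$.

Since $L\ge0$, each matrix element of the left side extends, in any one variable $w_l$, to a function that is holomorphic in the upper half-plane and continuous up to the real line. By Schwarz reflection, such a function vanishes identically if it vanishes on an interval. Treating the variables one at a time, we find that \eqref{eq:zero} holds for all real $w$. At $w=0$ it reads $(xx^*)^n=0$. This forces $x=0$, a contradiction.

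\smallskip\noindent
\textbf{Step 4.} Let $\mathcal{Z}$ be the set of $h\in L^2(\nu)$ such that $\pi_{uh}$ is the identity on $\cC$ for all real $u$. It is a closed real subspace. By Step 3, it contains $(g_0-g_s)/a$ for every $a>0$. Letting $a\to0$ shows that it contains $h_0-h_s$ for every $s$.

Suppose that $\mathrm{Re}\ip{g}{h}=0$ for all $h\in\mathcal{Z}$. Then
\[
s\mapsto\int\bar g\,e^{\ii s\lambda}\,d\nu+\int g\,e^{-\ii s\lambda}\,d\nu
\]
is constant. The two terms are Fourier transforms of finite measures on $(0,\infty)$ and on $(-\infty,0)$, so both measures vanish. As $\lambda$ is one-to-one, $g=0$. Hence $\mathcal{Z}=L^2(\nu)$, which proves the lemma. \eop

\end{document}
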